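# Predictive Probabilities Determine the Optimal Mistake Bounds for On-Line Boolean Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm that predicts bits using a pool of experts can be forced to make $2k$ mistakes when the best expert makes $k$. For every pool of finite Littlestone dimension we determine how many further mistakes are unavoidable, up to a factor polynomial in the dimension and in $\log k$. The answer is found by placing a prior on the experts and counting the well-separated values of the Bayes predictive probability on contested instances. If the count at separation $\delta$ grows like $\delta^{-\beta}$, then the number of further mistakes grows like $k^{\beta/(1+\beta)}$. We treat both known and unknown $k$, and show that the two answers can differ polynomially. Finally, we prove that the exponents which occur are exactly $0$, $\frac13$, and the numbers in $[\frac25,\frac12)$.

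**Key Words.** Boolean prediction, On-line algorithms, Bayes theory, Littlestone dimension, Balancing games.

**1. Introduction.** Suppose that a deterministic master algorithm predicts a sequence of bits with the help of a pool of Boolean experts. If the pool contains two different experts, an adversary can force $2k$ mistakes while the best expert makes only $k$. Good algorithms match the factor 2. What remains to be understood is the *excess*, the number of mistakes beyond $2k$.

For $N$ experts, Weighted Majority [16] and Binomial Weighting [8] have excess $O(\sqrt{k\log N}+\log N)$ when they are tuned to $k$. Cesa-Bianchi, Helmbold, and Panizza [9] derived both as *conservative* Bayes predictors, which learn only from their own mistakes. By placing a prior on the noise rate they also obtained an algorithm that needs no tuning. Its explicit bound contains a term of order $k^{2/3}$, and they did not find a prior that brings this exponent down to $\frac12$. Two questions lie behind their analysis. What is the best exponent for any algorithm? Does it depend on whether $k$ is known?

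Both questions make sense for every pool of Boolean functions on an instance space. Finite mistake bounds exist exactly when the pool has finite Littlestone dimension $d$ [15]. Improving on Auer and Long [3], Filmus et al. [11] showed that the optimal *randomized* bound is $k+\Theta(\sqrt{kd}+d)$ for every pool. For deterministic masters their bounds place the excess between $\Omega(d)$ and $O(\sqrt{kd}+d)$, which leaves the dependence on $k$ open. For finite pools, results on balancing games [5], [6] show that the excess stays bounded as $k$ grows.

We determine the excess of each individual pool, up to a factor polynomial in $d$ and $\log k$. The answer is a static quantity. A prior on the experts assigns to each instance a predictive probability. Let $n$ be the largest number of contested instances whose predictive probabilities, under some prior, are pairwise at least $n/k$ apart. Then the optimal excess is about $n$. When $k$ is unknown, "contested" means that one fixed expert says $+1$ and another says $-1$ on all these instances. When $k$ is known, two fixed experts are needed on each side.

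This characterization has two consequences. First, tuning is not always free: there is a pool whose excess is polylogarithmic when $k$ is known, and at least of order $k^{1/3}$ when it is not. Second, the possible exponents can be listed completely. They form the set $\{0,\frac13\}\cup[\frac25,\frac12)$, whereas the randomized exponent is always $\frac12$.

The proof begins by showing that the excess measures how much a Bayesian can learn on trials where the posterior is exactly tied. A random projection then shows that instances with few separated predictive probabilities fall into clusters of small total diameter. Finally, a martingale argument shows that a small cluster cannot supply many informative ties. The clusters are chosen with hindsight, and the algorithm never has to find them.

The projection step adapts the energy method for projections of fractal sets (see [10]), with weights suggested by Cauchy projections [14]. The martingale step is a discrete form of Tanaka's local time formula. The exponent $\frac13$ is familiar from on-line carpooling [1], [4]. Other borrowed ideas are credited where they are used.

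Section 2 defines the setting and the static quantity. Section 3 gives the Bayesian description of the excess, and Section 4 derives the mistake bounds from it. Section 5 classifies the exponents.

*Notation.* Bits take values in $\{-1,+1\}$. The letter $C$ denotes a constant that may change from line to line. In Sections 2–4 it is absolute, and $C_d$ depends only on $d$. For a horizon $T$ we write $\lambda=1+\ln T$. Table 1 lists the remaining notation.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $M$, $M_{\rm best}$ | Mistakes of the master and of the best expert |
| $\widehat M_E$ | Mistakes of expert $E$ on trials where the master also errs |
| $\kappa$ | Team size, 1 or 2 |
| $N_\kappa(\delta)$ | Largest size of a $\delta$-separated subset of a region |
| $\rho_\kappa(T)$ | Resolution of the pool at horizon $T$ |
| $B_\kappa(T)$ | Supremum of the tie values of models of length $T$ |

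**2. An Overview of the Setting.** A *pool* $\mathcal E$ is a set of at least two functions $E:\mathcal X\to\{-1,+1\}$, called experts. On trial $t$ the master, who knows the pool, receives an instance $x_t$, deterministically predicts a bit, and then sees the label $y_t$. The usual setting with $N$ experts is the case where $\mathcal X=\{-1,+1\}^N$ and the experts are the coordinates.

Let $\mathrm{opt}(k)$ be the smallest mistake bound that a master knowing $k$ can guarantee on sequences with $M_{\rm best}\le k$. The *Littlestone dimension* is $d=\mathrm{opt}(0)$, and we always assume that it is finite. We use two standard properties [15]. It bounds the VC dimension. Also, when a nonempty class is divided according to its value on one instance, at least one part has smaller dimension (the empty class has dimension $-1$).

Fix $\kappa\in\{1,2\}$. A *team* $V$ is a $\kappa$-tuple of distinct experts. Its *vote* $V(x)\in\{-1,0,1\}$ is the average of their predictions. A *$\kappa$-region* is a set of the form
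$$\{x: V(x)=1,\ V'(x)=-1\},$$
where $V$ and $V'$ are teams.

A *prior* is a finitely supported distribution $Q$ on the experts. It defines the predictive probability and the distance
$$P_Q(x)=Q\{E:E(x)=1\},\qquad \mathrm{dist}_Q(x,x')=Q\{E:E(x)\ne E(x')\}.$$
A set of instances is *$\delta$-separated* if, for some prior, its predictive probabilities are pairwise at least $\delta$ apart. Let $N_\kappa(\delta)$ be the largest size of a $\delta$-separated subset of a $\kappa$-region, or 1 if all regions are empty. The *resolution* and the *predictive dimension* of the pool are
$$\rho_\kappa(T)=\max\{n\ge1: N_\kappa(n/T)\ge n\},\qquad \beta_\kappa=\limsup_{\delta\to0}\frac{\ln N_\kappa(\delta)}{\ln(1/\delta)}.$$

FACT 2.1. *The function $\rho_\kappa$ is nondecreasing, $\rho_\kappa(T)\le\min\{T,1+\sqrt T\}$, and $\rho_\kappa(j^2T)\le 2j\rho_\kappa(T)$ for all integers $j,T\ge1$. Moreover,*
$$\limsup_{T\to\infty}\frac{\ln\rho_\kappa(T)}{\ln T}=\frac{\beta_\kappa}{1+\beta_\kappa}.$$

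PROOF. Monotonicity is clear. Since probabilities lie in $[0,1]$, the number $n=\rho_\kappa(T)$ satisfies $n(n-1)\le T$. Keeping every $j$th value of a separated set gives $\rho_\kappa(T)\ge\lfloor\rho_\kappa(j^2T)/j\rfloor$, which implies the scaling bound.

If $b>\beta_\kappa$, then $n\le N_\kappa(n/T)=O((T/n)^b)$, so $n=O(T^{b/(1+b)})$. If $0<b<\beta_\kappa$, there are arbitrarily small $\delta$ for which $N_\kappa(\delta)\ge n'=\lceil\delta^{-b}\rceil$, and then $\rho_\kappa(\lceil n'/\delta\rceil)\ge n'$. □

**3. The Bayesian Framework.** A *model of length $T$* consists of:

- a finite probability space, all of whose outcomes have positive probability, with $\sigma$-fields $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$;
- a random team $V$;
- $\mathcal F_t$-measurable instances $x_t$ and $\mathcal F_{t+1}$-measurable labels $y_t$, for $1\le t\le T$.

Thus the prior, the noise, and the side information are all arbitrary. Trial $t$ is *tied* if $\mathbb E[V(x_t)\mid\mathcal F_t]=0$. Writing $I$ for the random set of tied trials, we define the *tie value* of the model as
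$$\mathbb E\sum_{t\in I}y_tV(x_t).$$
Let $B_\kappa(T)$ be the supremum of the tie values of models of length $T$.

To obtain an algorithm we use a potential defined by the best continuation of the game, in the spirit of [17]. For a bounded function $z$ on teams, let
$$\Phi_r(z)=\sup\ \mathbb E\Big[z(V)+\sum_{t\in I}y_tV(x_t)\Big],$$
where the supremum is over models of length $r$. We call the expectation the *payoff* of the model for $z$. Clearly $\Phi_0(z)=\sup_Vz(V)$. Appending a trial with an independent fair label shows that $\Phi_{r-1}\le\Phi_r$. We write $z+\sigma x$ for the function $V\mapsto z(V)+\sigma V(x)$. The resulting master is shown in Figure 1.

> **On-Line Predictor CTIE**
>
> **Input:** A team size $\kappa$ and a horizon $T$.
> **Initialization:** Let $z=0$ and $r=T$.
>
> On each trial, while $r>0$:
> 1. Receive $x$, choose $\sigma\in\{-1,+1\}$ with $\Phi_{r-1}(z+\sigma x)\le\Phi_r(z)$, and predict $-\sigma$.
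> 2. After a mistake, replace $z$ by $z+\sigma x$ and $r$ by $r-1$. Otherwise change nothing.

**Fig. 1.** The conservative master CTIE.

THEOREM 3.1. *The choice in step 1 is always possible. As long as $M\le T$, algorithm* CTIE *satisfies, for every team $V$,*
$$M\le\frac2\kappa\sum_{E\in V}\widehat M_E+B_\kappa(T).\tag{1}$$
*No master satisfies* (1) *on all sequences of length at most $T$ with $B_\kappa(T)$ replaced by a number smaller than $B_\kappa(T)/2$.*

PROOF. Suppose that both signs fail. Then for each $\sigma$ there is a model $\mathcal M_\sigma$ of length $r-1$ whose payoff for $z+\sigma x$ exceeds $\Phi_r(z)$. Its payoff for $z$ is at most $\Phi_{r-1}(z)\le\Phi_r(z)$, so $\sigma\,\mathbb E V(x)>0$ in $\mathcal M_\sigma$. We can therefore choose $\sigma$ at random so that $V(x)$ has mean zero in the mixture.

Form a model of length $r$ in which $\mathcal F_1$ is trivial, $x_1=x$, $y_1=\sigma$, and the remaining trials follow $\mathcal M_\sigma$. Its first trial is tied, so its payoff for $z$ is an average of two numbers exceeding $\Phi_r(z)$. This is a contradiction.

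Hence $z(V)\le\Phi_r(z)\le\Phi_T(0)=B_\kappa(T)$ throughout the run. Now $z(V)$ is the sum of $y_tV(x_t)$ over the master's mistakes, which equals $M-\frac2\kappa\sum_{E\in V}\widehat M_E$. This proves (1).

For the converse, give any master the tied trials of a model. The same sum is then $\frac12\sum_{t\in I}(y_t-\hat y_t)V(x_t)$. The prediction $\hat y_t$ is $\mathcal F_t$-measurable, so the expectation of this sum is half the tie value. □

**4. Optimal Mistake Bounds.** We can now state the two main results. The first is for masters that know $k$.

THEOREM 4.1. *For every pool and every $k\ge1$,*
$$\tfrac16\,\rho_2(k)\ \le\ \mathrm{opt}(k)-2k\ \le\ Cd^2\rho_2(k)\ln^8(2k).$$

The second is for masters that do not.

THEOREM 4.2. *For every pool there is a single conservative master such that, for all $k\ge1$ and all sequences with $M_{\rm best}\le k$,*
$$M\le 2M_{\rm best}+C_d\,\rho_1(k)\ln^9(2k).$$
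*Conversely, for every master and every $k\ge1$, some sequence with $M_{\rm best}\le k$ forces $M\ge2M_{\rm best}+\frac13\rho_1(k)$.*

Both upper bounds come from the following estimate, which is proved in Sections 4.1–4.3.

THEOREM 4.3. *For $\kappa\in\{1,2\}$ and $T\ge1$, we have $B_\kappa(T)\le Cd^2\lambda^8\rho_\kappa(T)$.*

4.1. *From Predictive Probabilities to Clusters.* The first step converts a bound on $N_\kappa$ into a metric statement.

LEMMA 4.1. *Let $\delta\ge1/T$ and $N_\kappa(\delta)\le n$. For every prior $Q$, any list of at most $T$ instances from one $\kappa$-region can be partitioned into clusters $c$ such that*
$$\sum_c\big(\delta+\operatorname{diam}c\big)\le8\lambda^3n\delta,$$
*where diameters are measured by $\mathrm{dist}_Q$.*

PROOF. Draw $E_1,E_2,\dots$ from $Q$ and $U_1,U_2,\dots$ uniformly from $[0,1]$, all independently. Put
$$f(x)=\sum_{i=1}^T\frac{U_i}{i\lambda}\,\mathbf 1[E_i(x)=1].$$
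The weights sum to at most 1, so $f$ is a predictive probability multiplied by a number at most 1. It therefore takes at most $n$ values on the list that are pairwise at least $\delta$ apart. Hence $n$ half-open intervals of length $\delta$ cover its values on the list.

Say that $x$ and $x'$ *collide* if $|f(x)-f(x')|<\delta$. By Cauchy–Schwarz, any nonempty sublist $Z$ has at least $|Z|^2/n$ colliding ordered pairs.

Suppose that $\mathrm{dist}_Q(x,x')=D>0$. The first index $i$ with $E_i(x)\ne E_i(x')$ has mean $1/D$. Given everything except $U_i$, the probability of a collision is at most $2\delta\lambda i$. This also holds when $i>T$, since the bound then exceeds 1. So, with $b=2\delta\lambda$, the collision probability is at most $\min\{1,b/D\}\le2b/(b+D)$. The last bound also holds for $D=0$.

It follows that some $x\in Z$ has distances $D_1\le D_2\le\cdots$ to the members of $Z$ such that
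$$\sum_i\frac{2b}{b+D_i}\ge\frac{|Z|}n.$$
As $\sum_{i\le T}1/i\le\lambda$, some $i$ satisfies $b+D_i\le2bn\lambda i/|Z|$. The $i$ members nearest to $x$ form a cluster with
$$\delta+\operatorname{diam}c\le 2(b+D_i)\le4bn\lambda\,|c|/|Z|.$$
Remove this cluster and repeat. The ratios $|c|/|Z|$ sum to at most $\sum_{i\le T}1/i\le\lambda$, which gives the bound. □

4.2. *Short Codes for Teams.* The posterior on teams may have very large entropy, so we replace the team by a short code. Coding by update times comes from [7]. The minimax argument that keeps the predictors inside the convex hull of the class follows [12].

LEMMA 4.2. *Let $d\le T$, and restrict attention to finitely many teams and instances. There is a set $\mathcal J$ of codes with $\ln|\mathcal J|\le Cd\lambda$ such that the following holds. Each team $V$ and sequence $x_1,\dots,x_T$ has a code $j$, with associated distributions $\nu_{j,1},\dots,\nu_{j,T}$ on teams, for which:*

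1. *$\nu_{j,t}$ is determined by $j$ and $x_1,\dots,x_t$;*
2. *at most $2d+1$ of these distributions are distinct;*
3. *$\nu_{j,t}\{V':V'(x_s)=V(x_s)\}\ge\frac23$ whenever $s\le t$.*

PROOF. Regard a team as a Boolean function on $\mathcal X\times\{1,\dots,\kappa\}$. Learning each member separately shows that the teams have Littlestone dimension at most $2d$.

Let $\mathcal V$ be a nonempty set of teams. Call a labeled example *safe* for $\mathcal V$ if the members consistent with it have the same dimension as $\mathcal V$. Call $\mathcal V$ *good* if some distribution $\nu_{\mathcal V}$ on $\mathcal V$ is correct on each safe example with probability at least $\frac56$.

Suppose that $\mathcal V$ is not good. The minimax theorem gives a distribution on safe examples under which every member of $\mathcal V$ errs with probability more than $\frac16$. A class of VC dimension at most $2d$ has $\frac16$-nets of size $Cd$ [13], so there are $Cd$ safe examples such that every member errs on one of them. The members that err on a given safe example have smaller dimension. Thus $\mathcal V$ is covered by $Cd$ subsets of smaller dimension. Fix these covers, and the distributions $\nu_{\mathcal V}$, in advance.

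The encoder maintains a set $\mathcal V\ni V$, initially containing all teams. On trial $t$ it makes the following moves until neither applies.

- If $\mathcal V$ is not good, it passes to a member of the cover that contains $V$.
- If an example given by a member of $V$ on one of $x_1,\dots,x_t$ is unsafe, it passes to the teams of $\mathcal V$ consistent with that example.

It then sets $\nu_{j,t}=\nu_{\mathcal V}$.

Each move lowers the dimension, so there are at most $2d$ moves. A move is described by its trial and one of at most $Cd+4T$ choices. Let $j$ be the list of these descriptions. The bound on $|\mathcal J|$ and properties 1 and 2 follow. Property 3 follows from a union bound over the at most two members of the team. □

4.3. *Bounding the Tie Value.* We need a standard tail bound, a discrete form of Khas'minskii's lemma.

FACT 4.1. *Let $X_t\ge0$ be a finite adapted sequence with $\mathbb E[\sum_{u\ge t}X_u\mid\mathcal F_t]\le b$ for all $t$. Then $\Pr[\sum_tX_t>2b\theta]\le2e^{-\theta}$ for all $\theta>0$.*

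PROOF. Let $S=\sum_tX_t$. We have $S^i\le i!\sum_{t_1\le\dots\le t_i}X_{t_1}\cdots X_{t_i}$. Conditioning repeatedly to remove the last factor gives $\mathbb ES^i\le i!\,b^i$. Hence $\mathbb Ee^{S/(2b)}\le2$. □

Since $B_\kappa(T)\le T$, we may assume that $d\le T$. Fix a model of length $T$. Let $J$ be the code of its random team and instance sequence, and let $\pi_t$ be the posterior of $J$ given $\mathcal F_t$. For $s\le t$ define
$$\mu_t(s)=\mathbb E[V(x_s)\mid\mathcal F_t],\qquad \xi_t(s)=\mu_{t+1}(s)-\mu_t(s),$$
$$a_t(s)=\Pr[V(x_s)\ne0\mid\mathcal F_t],\qquad q_t(s)=\Pr[V(x_s)\ne V(x_t)\mid\mathcal F_t].$$
Since $y_t$ is $\mathcal F_{t+1}$-measurable and $\mu_t(t)=0$ on tied trials, the tie value is at most
$$\mathbb E\sum_{t\in I}|\xi_t(t)|.\tag{2}$$

Let $g_t^2=\sum_j(\sqrt{\pi_{t+1}(j)}-\sqrt{\pi_t(j)})^2$ and $G=\sum_{t\le T}g_t^2$. The quantity $g_t^2$ is at most the relative entropy of $\pi_{t+1}$ with respect to $\pi_t$, whose expectation is the expected drop in posterior entropy. Therefore
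$$\mathbb EG\le\ln|\mathcal J|\le Cd\lambda.\tag{3}$$
For any set $A$ of codes, Cauchy–Schwarz gives
$$\sum_{j\in A}|\pi_{t+1}(j)-\pi_t(j)|\le2g_t\sqrt{\pi_t(A)}+g_t^2.$$
By Lemma 4.2, the vote $V(x_s)$ is determined by $J$ and $x_1,\dots,x_s$. Applying the last inequality to the codes counted by $a_t(s)$, and then to those counted by $q_t(s)$, we obtain
$$|\xi_t(s)|\le2g_t\sqrt{a_t(s)}+g_t^2\le a_t(s)+2g_t^2,\tag{4}$$
$$|\xi_t(t)-\xi_t(s)|\le4g_t\sqrt{q_t(s)}+2g_t^2.\tag{5}$$

The first claim provides one distribution, chosen with hindsight, that serves for all trials.

CLAIM 4.1. *Let $W=Cd^2\lambda^2$ with $C$ sufficiently large. With probability at least $1-1/T$, there is a distribution $\bar\nu$ on teams such that $\sum_j\pi_t(j)\nu_{j,t}\le W\bar\nu$ for all $t\le T$.*

PROOF. Each $\pi_t(j)$ is a martingale in $[0,1]$. Integrating Doob's maximal inequality gives
$$\mathbb E\Big[\sum_j\max_{u\ge t}\pi_u(j)\,\Big|\,\mathcal F_t\Big]\le\sum_j\pi_t(j)\Big(1+\ln\frac1{\pi_t(j)}\Big)\le1+\ln|\mathcal J|.$$
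Apply Fact 4.1 to the increments of $\sum_j\max_{u\le t}\pi_u(j)$. With probability at least $1-1/T$, the numbers $\pi^*(j)=\max_{t\le T}\pi_t(j)$ sum to at most $Cd\lambda^2$.

For each $j$, add up the distinct distributions $\nu_{j,t}$ with $\pi_t(j)>0$, and multiply by $\pi^*(j)$. The sum of these measures over $j$ dominates each $\sum_j\pi_t(j)\nu_{j,t}$ and has mass at most $(2d+1)Cd\lambda^2$. Normalizing it gives $\bar\nu$. □

The second claim limits the movement of a posterior mean while it is near zero. Define
$$L(s,\varepsilon,p)=\sum_{t=s}^T\mathbf 1\big[\,|\mu_t(s)|\le\varepsilon,\ a_t(s)\le2p\,\big]\ \min\Big\{\frac{\xi_t(s)^2}{\varepsilon},\ |\xi_t(s)|,\ 2p\Big\}.$$

CLAIM 4.2. *With probability at least $1-1/T$, we have $L(s,\varepsilon,p)\le Cp\lambda$ simultaneously for all $s\le T$, all $\varepsilon\in\{1/T,2/T,\dots,1\}$, and all powers of two $p\in[1/T,1]$.*

PROOF. Fix $s,\varepsilon,p$. Let $\psi$ be the differentiable convex function with $\psi(0)=\psi'(0)=0$, whose second derivative is $1/\varepsilon$ on $(-2\varepsilon,2\varepsilon)$ and zero outside. Then $0\le\psi(\mu)\le2|\mu|$. For $|\mu|\le\varepsilon$,
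$$\psi(\mu+\xi)-\psi(\mu)-\psi'(\mu)\xi\ge\tfrac12\min\{\xi^2/\varepsilon,|\xi|\},$$
and the left-hand side is nonnegative for all $\mu$.

Given $t\ge s$, let $\tau$ be the first trial $u\ge t$ with $a_u(s)\le2p$. The terms of $L$ from $t$ to $\tau-1$ vanish, and if there is no such trial then all terms from $t$ on vanish. Since $\mu_u(s)$ is a martingale, the terms from $\tau$ on have conditional expectation at most
$$2\,\mathbb E[\psi(\mu_{T+1}(s))\mid\mathcal F_\tau]\le4a_\tau(s)\le8p.$$
The term with index $t-1$ is $\mathcal F_t$-measurable and is at most $2p$. Thus Fact 4.1 applies with $b=10p$. A union bound over at most $2\lambda T^2$ triples completes the proof. □

PROOF OF THEOREM 4.3. The outcomes on which either claim fails contribute at most 2 to (2). Fix any other outcome, and put
$$n=\rho_\kappa(T)+1,\qquad\delta=n/T,\qquad R=96W\lambda^3n\delta.$$
By the definition of the resolution, $N_\kappa(\delta)<n$.

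Let $Q$ be the prior obtained by drawing a team from $\bar\nu$ and then a uniformly random member. If code $j$ specifies different votes on $x_s$ and $x_t$, then by Lemma 4.2 a team drawn from $\nu_{j,t}$ votes differently on them with probability at least $\frac13$. Claim 4.1 now gives
$$q_t(s)\le6W\,\mathrm{dist}_Q(x_s,x_t).\tag{6}$$

By (4), a tied trial with $a_t(t)\le R$ has $|\xi_t(t)|\le2g_t\sqrt R+g_t^2$. Group the other tied trials according to the power of two $p$ for which $p/2<a_t(t)\le p$. Then $1/T\le R<p\le1$, and there are at most $2\lambda$ groups. Consider one group.

*Covering the group by regions.* On a tied trial in this group, each of the votes $+1$ and $-1$ has posterior probability more than $p/4$. By Lemma 4.2 and Claim 4.1, each has probability at least $p/(6W)$ under $\bar\nu$. By a union bound, some sample of $\lceil(6W/p)\ln(4T)\rceil$ teams contains, for every trial in the group, a team voting $+1$ and a team voting $-1$.

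Also fix any $2\kappa-1$ experts. (If the group is nonempty, the pool has at least $2\kappa$ experts.) On each instance, $\kappa$ of the fixed experts agree. Together with a sampled team that votes the other way, they define a region containing that instance. Thus we can divide the trials of the group among at most $CW\lambda/p$ regions.

*Clustering.* Apply Lemma 4.1 to the trials assigned to each region. For a cluster $c$, let $\varepsilon_c$ be the least multiple of $1/T$ that is at least $\delta+12W\operatorname{diam}c$. Each region has at most $8\lambda^3n$ clusters, and their numbers $\varepsilon_c$ sum to at most $R$. In particular, $\varepsilon_c\le R<p$.

Let $s$ be the first trial of $c$, and let $t\in c$. By (6), $2q_t(s)\le\varepsilon_c$. Since trial $t$ is tied,
$$|\mu_t(s)|\le2q_t(s)\le\varepsilon_c,\qquad a_t(s)\le a_t(t)+q_t(s)\le2p.\tag{7}$$
Inequalities (4) and (5) then yield
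$$|\xi_t(t)|\le\min\{|\xi_t(s)|,2p\}+4g_t\sqrt R+4g_t^2.\tag{8}$$

*Summing.* By (7), every trial of $c$ is counted in $L=L(s,\varepsilon_c,p)$, and $L\le Cp\lambda$. We apply Cauchy–Schwarz to the terms with $|\xi_t(s)|\le\varepsilon_c$ and bound the sum of the others by $L$. This gives
$$\sum_{t\in c}\min\{|\xi_t(s)|,2p\}\le\sqrt{|c|\,\varepsilon_c\,Cp\lambda}+Cp\lambda.$$
By Cauchy–Schwarz again, the sum over all clusters of the group is at most
$$C\sqrt{T\cdot\frac{W\lambda}{p}R\cdot p\lambda}\ +\ Cp\lambda\cdot\frac{W\lambda}p\cdot\lambda^3n\ \le\ CW\lambda^5n,$$
where we used $TR=96W\lambda^3n^2$. Summing (8) over all groups, and adding the trials with $a_t(t)\le R$, we find that
$$\sum_{t\in I}|\xi_t(t)|\le CW\lambda^6n+4\sqrt{GTR}+4G.$$
By (3), the expectation of the right-hand side is at most $Cd^2\lambda^8n$. Since $n\le2\rho_\kappa(T)$, the theorem follows. □

4.4. *Proofs of the Mistake Bounds.* In the lower bounds the adversary always contradicts the master. Call $\sum_ty_tE(x_t)$ the *lead* of expert $E$. On such a sequence, the lead equals $M$ minus twice the number of mistakes of $E$.

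LEMMA 4.3. *Suppose that a $\kappa$-region contains an $(n/T)$-separated set of size $n$, where $1\le n\le T$. Within $T$ trials the adversary can reach a position where some expert has lead at least $n/3$ and all members of some team have nonnegative lead.*

PROOF. Let $b=\lceil n/3\rceil$. Choose $2b-1\le n$ of the instances and name them $u_i$, for $|i|<b$, so that the numbers $f_i=2P_Q(u_i)-1$ decrease. Then $f_i-f_{i+1}\ge2n/T$.

The adversary presents $u_S$, where $S$ is the sum of the labels so far. The members of the two teams defining the region have leads $S$ and $-S$. This gives the second assertion, and also the first if $|S|$ reaches $b$.

Otherwise the game lasts $T$ trials. In the sum $\sum_ty_t(2P_Q(x_t)-1)$, a step of $S$ from $i$ to $i+1$ contributes $f_i$, and the reverse step contributes $-f_{i+1}$. All but $|S|$ steps can be paired with reverse steps. The sum is therefore at least
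$$\frac{T-|S|}2\cdot\frac{2n}T-|S|\ge n-2(b-1)\ge\frac n3.$$
This sum is the average lead under $Q$. □

PROOF OF THEOREM 4.1. Let $n=\rho_2(k)$. Repeating an instance on which two experts differ forces $2k+1$ mistakes, so for the lower bound we may assume that $n\ge2$.

Lemma 4.3, with $T=k$, produces two distinct experts whose leads sum to at least $n/3$. The adversary now repeats an instance on which they differ, until $2k+\lceil n/6\rceil$ trials have been played. The sum of their leads does not change. One of them ends with lead at least $\lceil n/6\rceil$, and so has made at most $k$ mistakes.

For the upper bound let $B=B_2(4k)$. By Theorem 4.3 and Fact 2.1, $B\le Cd^2\rho_2(k)\ln^8(2k)$. If $B\ge2k-1$, the known bound $\mathrm{opt}(k)\le2k+C(\sqrt{kd}+d)$ from [11] suffices.

Otherwise run CTIE with $\kappa=2$ and $T=4k$ as long as at least two experts have $\widehat M_E\le k$. During this phase (1) gives $M\le2k+B<4k-1$, so the horizon is not exhausted. If the phase ends, follow the single remaining expert $E$, which must be the best one.

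Just before the last mistake of the first phase, (1) gives $M\le\widehat M_E+k+B$. That mistake is followed by at most $k-\widehat M_E$ others. The total is at most $2k+B+1$. □

PROOF OF THEOREM 4.2. The lower bound is Lemma 4.3 with $\kappa=1$ and $T=k$.

For the upper bound, run CTIE with $\kappa=1$ and horizons $1,2,4,\dots$, starting a new run whenever a horizon is exhausted. For $M\ge1$, adding (1) over the runs gives
$$M\le2M_{\rm best}+Cd^2\rho_1(M)\ln^9(2M).$$
Since $\rho_1(M)\le2\sqrt M$, this implies $M\le C_dk$. Fact 2.1 then gives $\rho_1(M)\le C_d\rho_1(k)$. □

4.5. *Comparison.* Consider $N$ unrestricted experts. A region fixes $2\kappa$ of them. Weights proportional to $1,2,\dots,2^{j-1}$ on $j$ of the others give $2^j$ equally spaced predictive probabilities. Hence $\rho_\kappa(k)=\Theta(\min\{\sqrt k,2^N\})$. The first term is the rate in the classical bounds [8], [16]. The second agrees with the value $(1-o(1))2^{N-2}$ of the corresponding balancing game with unlimited horizon [6].

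For a general pool, let
$$\alpha_2=\limsup_{k\to\infty}\frac{\ln(\mathrm{opt}(k)-2k)}{\ln k}$$
be the exponent with tuning. Let $\alpha_1$, the exponent without tuning, be the infimum of those $a\ge0$ for which one master guarantees $M\le2M_{\rm best}+O((1+M_{\rm best})^a)$ on all sequences. Theorems 4.1 and 4.2 and Fact 2.1 give the following formula.

COROLLARY 4.1. *For every pool and $\kappa\in\{1,2\}$, we have $\alpha_\kappa=\beta_\kappa/(1+\beta_\kappa)$.*

**5. The Possible Exponents.** Corollary 4.1 reduces questions about optimal algorithms to questions about priors. We use it to prove two results. In this section, constants may depend on the pool.

THEOREM 5.1. *Every pool satisfies $\alpha_2\le\alpha_1\le1/(3-2\alpha_2)$. If the pool is closed under negation, then $\alpha_1=\alpha_2$. There is a pool with $\alpha_2=0$ and $\alpha_1=\frac13$.*

THEOREM 5.2. *For each $\kappa\in\{1,2\}$, the set of values of $\alpha_\kappa$ over all pools of finite Littlestone dimension is*
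$$\{0,\tfrac13\}\cup[\tfrac25,\tfrac12).$$

Both proofs use a simple count.

CLAIM 5.1. *Let $Z$ be $\delta$-separated, and let $g:\mathcal E\to\{-1,+1\}$. If each expert $E$ differs from $g(E)$ on at most $n$ instances of $Z$, then $|Z|\le1+3\sqrt{n/\delta}$.*

PROOF. The case $n=0$ is clear. Otherwise let $Q$ be the separating prior and let $\varepsilon=\sqrt{n\delta}$. The numbers $Q\{E:E(x)\ne g(E)\}$, for $x\in Z$, sum to at most $n$. So at most $n/\varepsilon$ of them exceed $\varepsilon$. Every other instance has $P_Q(x)$ within $\varepsilon$ of $Q\{E:g(E)=1\}$, and there are at most $1+2\varepsilon/\delta$ such instances. □

PROOF OF THEOREM 5.1. Every 2-region lies in a 1-region, so $N_2\le N_1$. If there are only two experts, both quantities equal 1.

Otherwise, divide a $\delta$-separated subset of the region $\{E=1,E'=-1\}$ according to a third expert $F$. On the part where $F=1$, let $g$ be $-1$ at $E'$ and $+1$ at every other expert. The instances on which an expert $F'$ differs from $g(F')$ then lie in the 2-region defined by $(E,F)$ and $(E',F')$. The other part is symmetric. Claim 5.1 gives
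$$N_1(\delta)\le2+6\sqrt{N_2(\delta)/\delta}.$$
Hence $\beta_1\le(1+\beta_2)/2$, which is equivalent to $\alpha_1\le1/(3-2\alpha_2)$.

If the pool is closed under negation, choose $F\ne\pm E$. The set $\{E=1\}$ is the union of the two 2-regions defined by $(E,\pm F)$ and $(-E,\mp F)$. Thus $N_1\le2N_2$.

Finally, let $\mathcal X=\{0,1,2,\dots\}$. Take the constant expert $+1$ and, for each $i$, the expert $E_i$ that says $+1$ only on $i$. A 2-region contains at most one instance, so $\rho_2=1$. On the other hand, $\{1,2,\dots\}$ is a 1-region. The prior with $Q(E_i)$ proportional to $i$, for $1\le i\le n$, shows that $N_1(n^{-2})\ge n$. So $\rho_1(k)\ge\lfloor k^{1/3}\rfloor$, and the upper bound just proved gives $\alpha_1=\frac13$. □

To find the gaps in Theorem 5.2 we use a variant of Shelah's local ranks [18]. For $m\ge2$, an *$m$-split* of $Y\subseteq\mathcal X$ is a partition obtained from $\{Y\}$ in $m-1$ steps, each of which divides one part according to the value of one expert. The empty set has $m$-rank $-1$, and a nonempty set has $m$-rank at least 0. For $j\ge0$, a set has $m$-rank at least $j+1$ if it has an $m$-split whose parts all have $m$-rank at least $j$. Rank is monotone under inclusion.

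The 2-rank of $\mathcal X$ is the Littlestone dimension of the dual class, in which instances act on experts. This is finite whenever $d$ is finite ([18]; see [2]). So there is a least $r\ge0$ such that, for some $m$, every $\kappa$-region has $m$-rank at most $r$.

CLAIM 5.2. *We have $r/(r+1)\le\beta_\kappa\le1-2^{-r}$.*

PROOF. For the upper bound fix a suitable $m$. Let $n_j$ be the largest size of a $\delta$-separated set of $m$-rank at most $j$, so that $n_{-1}=0$. Starting with such a set, divide a part by an expert whenever both halves have rank at least $j$. This process stops with fewer than $m$ parts.

In each final part, every expert has a side of rank less than $j$. Let $g(E)$ be the value of $E$ on the other side. Claim 5.1 gives
$$n_j\le m\big(1+3\sqrt{n_{j-1}/\delta}\big).$$
By induction, $n_r=O(\delta^{-(1-2^{-r})})$.

For the lower bound let $r\ge1$. For every $m$, some region has $m$-rank at least $r$. Its nested splits form an $m$-ary tree of depth $r$. Choose one instance from each of the $m^r$ leaves.

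The splits at level $i$ use at most $m^i$ experts. Let $Q$ spread mass $1/r$ uniformly over these experts, for each $1\le i\le r$. Put $\delta=m^{-r-1}$ and $T=1/\delta$. A cluster whose paths first separate at level $i$ has at most $m^{r-i+1}$ members, and has diameter at least $m^{-i}/r$. Hence every cluster, including a singleton, satisfies $\delta+\operatorname{diam}c\ge|c|\delta/r$.

Lemma 4.1 now gives $N_\kappa(m^{-r-1})\ge m^r/(8r\lambda^3)$. Letting $m\to\infty$ proves the claim. □

Thus $\beta_\kappa=0$ when $r=0$, $\beta_\kappa=\frac12$ when $r=1$, and $\frac23\le\beta_\kappa<1$ otherwise. It remains to construct all these values.

Consider a set system on $\mathcal X$ in which each instance lies in a bounded number of sets. For finitely supported real weights $w$ on the sets, write $w(x)=\sum_{A\ni x}w_A$. We say that the system *realizes* $\gamma\ge0$ if the following hold for some constant $C$.

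- **(U)** If $u\ge1$ and $\|w\|_1\le u$, then $w(x)$ takes at most $Cu^{\gamma/(\gamma+1)}\ln(2u)$ values that are pairwise at least 1 apart.
- **(L)** For every power of two $m\ge2$, there are an integer $n\ge m^\gamma/C$ and weights $w\ge0$, with $\|w\|_1\le Cmn$, such that $w(x)$ takes all the values $0,\dots,n-1$.

CLAIM 5.3. *If $\gamma$ can be realized, then so can $\gamma+1$.*

PROOF. Take countably many disjoint copies of the system, and add the ground set of each copy as a new set.

For (L), put the given weights on each of $m$ copies, and add weight $in$ to the ground set of copy $i$, for $0\le i<m$. The values include $0,\dots,mn-1$, and the norm is at most $(C+1)m^2n$.

For (U), let $u_i$ be the norm of the weights on copy $i$, and put $h=u^{(\gamma+1)/(\gamma+2)}$. Copies with $u_i\le h$ have all their values in $[-h,h]$, so together they contribute at most $2h+1$ separated values. The other copies contribute at most
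$$C\ln(2u)\sum_{u_i>h}u_i^{\gamma/(\gamma+1)}\le C\ln(2u)\,uh^{-1/(\gamma+1)}=Ch\ln(2u).\qquad\square$$

CLAIM 5.4. *Every $\gamma\in[2,3)$ can be realized.*

PROOF. The instances are the edges of a graph, and each vertex defines the set of its incident edges. The graph is a disjoint union of blocks, one for each power of two $m\ge2$.

Let $q=\lfloor m^{\gamma-1}\rfloor$ and $z=\lceil m^{3-\gamma}\rceil$. Block $m$ has $m$ left vertices and $q$ classes of $z$ right vertices. As $qz\le2m^2$, it has at most $3m^2$ vertices. Each left vertex is joined to one uniformly random vertex in each class, with all choices independent.

For (L), give left vertex $i$ the weight $iq$, for $0\le i<m$. Give each vertex of class $j$ the weight $j$, for $0\le j<q$. The edges take all the values $0,\dots,mq-1$, and the norm is at most $3m^2q$.

For (U), we first show that each block can be chosen so that any two vertex sets $A,A'$, with $v=|A|+|A'|\ge1$, are joined by at most
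$$6|A||A'|/z+Cv\ln(2v)\tag{9}$$
edges. The probability of at least $j$ such edges is at most $(e|A||A'|/(jz))^j$. When $j$ exceeds (9), this is at most $2^{-j}$, and it is at most $z^{-j/2}$ if $v^4\le z$. Using the first bound when $v^4>z$ and the second otherwise, we get probability at most $z^{-Cv/6}$.

For a large constant $C$ depending on $\gamma$, this probability is at most $(24m^2)^{-v}$. There are at most $(6m^2)^v$ pairs of sets with a given $v$, and $\sum_{v\ge1}4^{-v}<1$. So a suitable block exists.

Now let $p\ge1$, and let $A,A'$ be vertex sets in the whole graph with $|A|\le p$ and $|A'|\le p^2$. The blocks with $m<p$ have at most $2p^\gamma$ edges in all. In the other blocks $z\ge p^{3-\gamma}$. Summing (9) shows that $A$ and $A'$ are joined by $O(p^\gamma\ln(2p))$ edges.

Given $\|w\|_1\le u$, put $p=u^{1/(\gamma+1)}$. Let $A$ and $A'$ contain the vertices whose absolute weights exceed $u/p$ and $u/p^2$, respectively. There are three kinds of edges.

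- Edges that miss $A$ give at most $4u/p+1$ separated values.
- Edges from $A$ to the complement of $A'$ give at most $p(2u/p^2+1)$ separated values.
- Edges joining $A$ to $A'$ number $O(p^\gamma\ln(2p))$.

Since $u/p=p^\gamma$, property (U) follows. □

PROOF OF THEOREM 5.2. Claim 5.2 and Corollary 4.1 exclude all values outside the stated set.

A single instance with no sets realizes 0. By Claims 5.3 and 5.4, every $\gamma\in\{0,1\}\cup[2,\infty)$ is therefore realized. Given such a system, form the pool consisting of the $\pm1$ indicators of its sets, their negations, and the two constants.

The indicators have finite Littlestone dimension, because one positive example leaves a bounded number of candidates. Combining finitely many learners by Weighted Majority shows that the whole pool has finite dimension too.

In this pool, $\mathcal X$ is a 1-region. Every predictive probability is a constant plus $w(x)$, with $\|w\|_1\le1$. Conversely, every $w\ge0$ with $\|w\|_1\le1$ gives a predictive probability, by placing the remaining mass on the constant $-1$. Properties (U) and (L) thus give $\beta_1=\gamma/(\gamma+1)$.

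The pool is closed under negation, so $\alpha_2=\alpha_1=\gamma/(2\gamma+1)$. These numbers make up the stated set. □

**6. Conclusions.** For every learnable pool, the optimal deterministic excess is governed by how finely a prior can resolve the contested instances. The same quantity, with one expert or two on each side, describes prediction without and with knowledge of $k$. Its exponent is $0$, $\frac13$, or a number in $[\frac25,\frac12)$, and all of these occur.

The results also bear on the hope, expressed in [9], that randomization halves the best deterministic bounds. Filmus et al. [11] showed that for two experts this fails by an additive term of order $\sqrt k$. Their randomized bound and Theorem 5.2 together show that, for every pool, the randomized optimum exceeds $\frac12\mathrm{opt}(k)$ by $\Theta(\sqrt k)$ as $k\to\infty$.

Two limitations remain. We have not optimized the factor $d^2\ln^8(2k)$, and we do not know whether a static quantity determines the excess up to a constant. Also, CTIE is defined through a supremum over models and is not claimed to be efficient. It would be interesting to know whether a conservative Bayes predictor with an explicit noise model attains the same bounds.
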